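# On the necessity of finite projections for functional depths: a converse to the FPCA approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that principal component constructions exhaust the axiomatic definition of a functional depth on $\mathbb L^2[0,1]$. Every depth satisfying the axioms is a limit, uniformly over the whole space, of multivariate depths evaluated at the first $J$ Karhunen-Loève scores of a curve and at the norm of its residual. Every such depth is also strongly uniformly consistent over the whole space, and is invariant under no linear map other than a similarity. In a second step, we drop continuity in the distribution and show that finite projections remain unavoidable. The uniform minimax risk with $n$ curves is at least the error of the best approximation of the depth through $n$ projections. Finally, we apply these results to several classical depths. In particular, no estimator of the halfspace depth of an infinite-dimensional Gaussian process has a smaller worst-case uniform risk than the constant $1/4$.

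**Contents.** Introduction. 1. Preliminary. 2. Every functional depth is of projection type. 3. Illustrations. 4. Conclusion and perspectives. References. Appendices A and B.

*Key words and phrases.* Depth function; FPCA; distance invariance; uniform consistency; minimax lower bound.

## Introduction

A depth function orders the points of a space from the center of a distribution outwards. Zuo and Serfling [20] fixed the list of properties expected from a depth on $\mathbb R^d$. For functional data, the corresponding list is due to Nieto-Reyes and Battey [15] and to Gijbels and Nagy [7]. It has mostly served as a checklist: a depth is proposed, its properties are verified, and its uniform consistency is studied by a separate argument.

Armaut, Diel and Laloë [1] follow this route for their Principal Component Depth (PCD). They describe a curve by its first $J$ Karhunen-Loève (K-L) scores and by the norm of its residual. A multivariate depth is applied to the scores, as in [13], and the residual acts as a penalty. They also record two shortcomings: the PCD is not function-affine invariant, and it has difficulties with differences of regularity between curves. One may therefore ask what is lost in this reduction, and whether a truly infinite-dimensional depth would do better.

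In the present work, we answer this question for all distance-invariant depths at once.

- **The axioms force finite projections** (Theorem 2.3). Distance invariance turns pointwise continuity in the distribution into uniform continuity. As a result, every functional depth is a uniform limit of principal component depths, and is uniformly consistent over the whole space.
- **The axioms allow no further linear invariance** (Theorem 2.5). In particular, no functional depth on $\mathbb L^2[0,1]$ is function-affine invariant.
- **Uniform consistency alone forces finite projections** (Theorems 2.7 and 2.8). This holds for arbitrary estimators, with a non-asymptotic bound. It follows that a depth which rejects irregular curves cannot be both non-degenerate and uniformly estimable.

Let us place these results in the literature. Uniform consistency over a whole function space is known for particular constructions, such as integrated depths [14], the $h$-depth [18] and the PCD [1]. It was proved on compact sets for the spatial depth in [3], and on totally bounded sets for the regularized halfspace depth in [19]. Gnettner, Yeon and Kokoszka [8] recently obtained a dimension-free uniform rate $n^{-1/2}$ for the spatial depth, a property which they describe as rare. Theorem 3.3 establishes it for all depths given by a Lipschitz kernel of angles and length ratios. General links between modes of convergence of depths are studied in [5] on $\mathbb R^d$, where bounded sets are relatively compact.

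On the negative side, the halfspace depth often degenerates in infinite dimension [4, 2], and its plug-in estimator is inconsistent for Gaussian processes [11]. Our lower bound concerns all estimators of all upper semi-continuous, distance-invariant depths.

Several of our tools have precedents. The compactness behind Lemma A.1 is closely related to Stoyanov's description of the greatest equivariant compactification of the Hilbert sphere, see [10]. The proof of Theorem 2.7 adapts the averaging argument of Hunt and Stein, see [12]. Sohler and Woodruff [16] use the residual norm as one extra coordinate to build coresets.

Section 1 recalls the axioms. Section 2 contains the main results, Section 3 applies them, and Section 4 concludes. The longer proofs are in the appendices.

## 1. Preliminary: functional depths and distance invariance

We write $H=\mathbb L^2[0,1]$. Any separable real Hilbert space of infinite dimension would do as well. A *similarity* is a map $g:H\to H$, not necessarily onto, which multiplies all distances by a constant $c>0$. It is an *isometry* if $c=1$. Similarities of $H$ are affine. An *orthogonal map* is a linear isometry onto $H$. We denote by $gP$ the image of a law $P$ under $g$.

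Throughout, $(\mathscr P,\rho)$ is one of two spaces: all Borel laws on $H$ with the Prokhorov distance, or all square-integrable laws with the Wasserstein distance $W_2$. In both cases, the empirical measure $P_n$ of an i.i.d. sample from $P$ converges a.s. to $P$. Moreover, for 1-Lipschitz maps $g_n$,
$$Q_n\to Q\ \text{ and }\ g_n\to g\text{ pointwise}\quad\Longrightarrow\quad g_nQ_n\to gQ. \tag{1.1}$$
Indeed, $\rho(g_nQ_n,g_nQ)\le\rho(Q_n,Q)$, and $g_nQ\to gQ$ by dominated convergence.

A class of laws is *invariant* if it is stable under similarities. We fix an open invariant class $\mathscr D\subset\mathscr P$, a non-empty invariant class $\mathscr C\subset\mathscr D$, and a map $D:H\times\mathscr D\to[0,1]$.

**Definition 1.1.** *The map $D$ is a* functional depth *if it satisfies **P-1**, **P-3**, **P-4** and **P-5** at every $P\in\mathscr D$, and **P-6** at every $P\in\mathscr C$.*

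**P-1: Distance invariance.** $D(gx,gP)=D(x,P)$ for every $x$ and every similarity $g$.

**P-3: Decrease from a deepest point.** If $\theta$ maximizes $D(\cdot,P)$, then $D(\theta,P)>0$, and $D(y,P)\ge D(x,P)$ for every $x$ and every $y\in[\theta,x]$.

**P-4: Vanishing at infinity.** $D(x,P)\to0$ as $\|x\|\to\infty$.

**P-5: Upper semi-continuity** of $D(\cdot,P)$.

**P-6: Continuity in $P$.** If $Q_n\to P$, then $D(x,Q_n)\to D(x,P)$ for each $x$.

The numbering is that of [1, 7], and the infimum of the depth is normalized to $0$. Maximality at the center (**P-2**) is never needed here. As noted in [1], translations show that **P-1** and **P-6** give joint continuity:
$$x_n\to x,\quad Q_n\to P\in\mathscr C\quad\Longrightarrow\quad D(x_n,Q_n)\to D(x,P). \tag{1.2}$$

We say that **P-6U** holds at $P$ if the convergence in **P-6** is uniform in $x\in H$.

**Remark 1.2.** Two literal readings of the axioms must be excluded, since they force $D$ to be constant. First, $\mathscr C$ cannot contain Dirac masses, as (1.2) would give $D(x,P)=D(\varepsilon x,P_{\varepsilon X})\to D(0,\delta_0)$. Second, **P-6U** cannot also be uniform in $P$ for the distance $\rho$. A small homothety brings any two laws arbitrarily close, so $D$ would not depend on $P$, nor, by translation, on $x$.

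Definition 1.1 is not empty. An example for $W_2$ appears in Proposition 2.4. For the weak topology, let $X,X'$ be independent with law $P$, and take $\mathscr C=\mathscr D=\{P:\mathbb P(X\ne X')>1/2\}$. Define $s>0$ and $F$ by
$$\mathbb E\frac{\|X-X'\|}{s+\|X-X'\|}=\frac12,\qquad F(x)=\mathbb E\big[\|x-X\|-\|X\|\big].$$
Then $(1+(F(x)-\min F)/s)^{-1}$ is a functional depth. Indeed, $F$ is convex, and $F(x)\ge\|x\|/2-2R$ when $\mathbb P(\|X\|<R)\ge3/4$. Weak convergence of laws gives convergence of $s$, and uniform convergence of $F$ on bounded sets.

## 2. Every functional depth is of projection type

### 2.1. The principal component version of a depth

Let $X\sim P$ be square-integrable with mean $m$. Let $(\lambda_j,e_j)_{j\ge1}$ be a K-L decomposition, with $\lambda_1\ge\lambda_2\ge\dots$, and put $\sigma^2=\sum_j\lambda_j$. Multiple eigenvalues are allowed. Following [1], we set
$$\mathbf x^{(J)}=(\langle x-m,e_j\rangle)_{j\le J},\qquad x^J=m+\sum_{j\le J}\langle x-m,e_j\rangle e_j .$$
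We also write $L_J=m+\mathrm{Span}(e_1,\dots,e_J)$, and $P^J$ for the law of $X^J$.

Under **P-1**, the formula $D_d(y,Q):=D(\iota y,\iota Q)$ does not depend on the isometric embedding $\iota:\mathbb R^d\to H$. It defines a $d$-variate depth, which inherits the properties of Definition 1.1 (for **P-3**, use Lemma A.2).

**Definition 2.1.** *The* principal component version of order $J$ *of $D$ is*
$$D^J(x,P):=D_{J+1}\Big(\big(\mathbf x^{(J)},\|x-x^J\|\big),\ P_{\mathbf X^{(J)}}\otimes\delta_0\Big).$$

Write $x-x^J=\|x-x^J\|u$, with $u$ a unit vector orthogonal to $e_1,\dots,e_J$. The embedding $\iota(y,t)=m+\sum_jy_je_j+tu$ shows that
$$D^J(x,P)=D(x,P^J). \tag{2.1}$$
Since $P^J\to P$ and $\mathscr D$ is open, $D^J(\cdot,P)$ is defined for all large $J$.

The depth $D^J$ uses the same features of $x$ as the PCD. If $D$ has convex upper level sets, then $D^J$ is non-increasing in the residual norm, by symmetry in the last coordinate. It is then the product of $D_J(\mathbf x^{(J)},P_{\mathbf X^{(J)}})$ and a penalty, as in [1], except that the penalty may depend on the scores.

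We next measure how far an arbitrary function is from this form. Let $L$ be a finite-dimensional affine subspace, with projection $\Pi_L$. We write $x\sim_Lx'$ if $x$ and $x'$ have the same projection on $L$ and the same distance to $L$. Equivalently, $\|x-a\|=\|x'-a\|$ for all $a\in L$.

**Definition 2.2.** *For a bounded function $f:H\to\mathbb R$, set*
$$\omega_L(f)=\frac12\sup_{x\sim_Lx'}|f(x)-f(x')|,\qquad d_J(f)=\inf_{\dim L\le J}\omega_L(f),\qquad d_\infty(f)=\lim_{J\to\infty}d_J(f).$$
*We say that $f$ is* of projection type *if $d_\infty(f)=0$.*

Thus $\omega_L(f)$ is the uniform distance from $f$ to the functions of $(\Pi_Lx,\|x-\Pi_Lx\|)$. It decreases when $L$ grows.

### 2.2. Properties forced by the axioms

**Theorem 2.3.** *Let $D$ satisfy **P-1** on $\mathscr D$ and **P-6** on $\mathscr C$. Let $P\in\mathscr C$, and let $Q_n\to P$ in $\mathscr D$.*

*(1) $D(\cdot,Q_n)\to D(\cdot,P)$ uniformly on every bounded subset of $H$.*

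*Suppose now that $D$ is a functional depth.*

*(2) Every law in $\mathscr C$, and every law in $\mathscr D$ with finite-dimensional support, has a deepest point. Whenever the $Q_n$ have deepest points,*
$$\sup_{x\in H}|D(x,Q_n)-D(x,P)|\to0 .$$
*In particular, if $\mathscr C=\mathscr D$, then **P-6U** holds at every $P\in\mathscr D$.*

*(3) $D(\cdot,P)$ is of projection type. If $P$ is square-integrable, then for any K-L basis,*
$$\sup_{x\in H}\big|D(x,P)-D^J(x,P)\big|\xrightarrow[J\to\infty]{}0 .$$

Under the Lipschitz assumption (A2) of [1], transposed to $H$, we can say how many components are needed. The error is governed by the first neglected eigenvalue, which can be much smaller than the unexplained variance.

**Proposition 2.4.** *Let $D$ satisfy **P-1**, and let $P\in\mathscr D$ be square-integrable. Suppose that, for all square-integrable $Q\in\mathscr D$,*
$$\sup_x|D(x,Q)-D(x,P)|\le K\,W_2(P,Q). \tag{2.2}$$
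*Then*
$$\omega_{L_J}(D(\cdot,P))\le K\sqrt{\lambda_{J+1}}\le K\sigma/\sqrt{J+1}.$$
*This order is optimal. There is a functional depth on the non-Dirac square-integrable laws which satisfies (2.2) with $K=C/\sigma$, $C$ universal, and for which $\omega_L(D(\cdot,P))\ge\sqrt{\lambda_{J+1}}/(12\sigma)$ for every $P$ and every $J$-dimensional $L$ containing $m$.*

*Proof.* Let $x\sim_{L_J}x'$ be distinct, and let $V$ be the reflection in their bisecting hyperplane. This hyperplane contains $L_J$, so its unit normal $v$ is orthogonal to $e_1,\dots,e_J$. Hence
$$W_2(P,VP)^2\le\mathbb E\|VX-X\|^2=4\,\mathbb E\langle X-m,v\rangle^2\le4\lambda_{J+1}.$$
Since $D(x',P)=D(x,VP)$, the upper bound follows.

For optimality, let $s_P(u)=(\mathbb E\langle u,X-m\rangle^2)^{1/2}\le\sigma\|u\|$, and take $D(\cdot,P)=1/N_P$ with
$$N_P(x)=1+\|x-m\|/\sigma+s_P(x-m)/\sigma^2 .$$
Let $w=W_2(P,Q)\le\sigma/2$. Passing from $P$ to $Q$ changes $m$ and $\sigma$ by at most $w$, and $s_P(u)$ by at most $w\|u\|$. Thus $|N_Q-N_P|\le C(w/\sigma)N_P$, which gives (2.2). For $w>\sigma/2$, (2.2) is trivial. The remaining axioms are immediate.

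Now choose a unit vector $v\in\mathrm{Span}(e_1,\dots,e_{J+1})$ orthogonal to $L-m$. Then $D(m+\sigma v,P)\le1/(2+t)$, where $t=\sqrt{\lambda_{J+1}}/\sigma\le1$. There are also unit vectors $v'\perp L-m$ with $s_P(v')$ arbitrarily small, so that $D(m+\sigma v',P)$ is arbitrarily close to $1/2$. Therefore $2\omega_L\ge\frac12-\frac1{2+t}\ge t/6$. □

The next result shows that **P-1** cannot be strengthened by any linear map, bounded or not.

**Theorem 2.5.** *Let $D$ be a functional depth. Let $T$ be an injective linear map from an infinite-dimensional subspace $H_0\subset H$ into $H$. Suppose that $D(Tx,TQ)=D(x,Q)$ for all $x\in H_0$ and all finitely supported laws $Q$ on $H_0$ with $Q,TQ\in\mathscr D$. Then $\|Tx\|=c\|x\|$ on $H_0$ for some constant $c$.*

In particular, invariance under the multiplication $x\mapsto ax$ by a nowhere vanishing function $a$ (Property **P-1F** of [1, 7]) fails unless $|a|$ is a.e. constant. This is the only failure in Table 1 of [1], and it is shared by every functional depth.

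### 2.3. Sample depth consistency

**Corollary 2.6.** *Let $D$ be a functional depth and $P\in\mathscr C$. Almost surely:*

*(1) $\sup_{x\in H}|D(x,P_n)-D(x,P)|\to0$.*

*(2) If $P$ is square-integrable, then $\sup_{x\in H}|D^{J_n}(x,P_n)-D(x,P)|\to0$ for every sequence $J_n\to\infty$ and every choice of empirical K-L bases.*

*(3) If each law of $\mathscr C$ has only one deepest point, then any deepest points $\theta_n$ of $P_n$ converge in norm to that of $P$.*

No eigenvalue gap and no upper bound on $J_n$ are needed. Points (1) and (3) use only that $P_n$ is finitely supported and converges to $P$. They therefore extend to ergodic samples and to consistently reconstructed curves.

One could hope to escape finite projections by giving up **P-6** and using a more elaborate estimator. We now show that this is impossible. An *estimator* is any Borel map $T_n:H^n\times H\to[0,1]$. Its risk under $Q$ is
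$$R_n(Q)=\mathbb E\sup_{x\in H}\big|T_n(X_1,\dots,X_n;x)-D(x,Q)\big|,\qquad X_i\ \text{i.i.d.}\sim Q .$$
The estimator need not be invariant or continuous.

**Theorem 2.7.** *Let $D$ satisfy **P-1**. Let $P\in\mathscr D$ be such that $f=D(\cdot,P)$ is upper semi-continuous.*

*(1) For every $n$ and every estimator,*
$$\sup_{U\ \mathrm{orthogonal}}R_n(UP)\ \ge\ d_n(f).$$

*(2) For every sequence of estimators, there is a single orthogonal map $U$ such that*
$$\limsup_{n\to\infty}R_n(UP)\ \ge\ d_\infty(f).$$

These bounds hold although the statistician knows $P$ up to a rotation. When the law is known up to an isometry, the condition $d_\infty=0$ is also sufficient.

**Theorem 2.8.** *Let $D$ satisfy **P-1**, let $P\in\mathscr D$, and let $\mathscr O=\{gP: g\text{ isometry}\}$. Suppose that $D(\cdot,Q)$ is uniformly continuous and vanishes at infinity for each $Q\in\mathscr O$. The following are equivalent.*

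*(a) Some sequence of estimators satisfies $R_n(Q)\to0$ for all $Q\in\mathscr O$.*

*(b) $D(\cdot,Q)$ is of projection type for all $Q\in\mathscr O$.*

*(c) If $Q_n\to Q$ weakly within $\mathscr O$, then $D(\cdot,Q_n)\to D(\cdot,Q)$ uniformly on $H$.*

*If $P$ is square-integrable, they are also equivalent to:*

*(d) For all $Q\in\mathscr O$, $\omega_{L_J}(D(\cdot,Q))\to0$, where the $L_J$ are K-L subspaces of $Q$.*

**Remark 2.9.** Theorems 2.3, 2.5, 2.7, 2.8 and Corollary 2.6 are proved in Appendix A. Apart from Theorem 2.5, they use **P-1** for isometries only.

## 3. Illustrations

### 3.1. Regularity of the curves and the halfspace depth

A depth fully sensitive to regularity would give the value $0$ to all curves rougher than the data, say to all curves outside $\mathcal C[0,1]$ or outside a Sobolev space. These subspaces have infinite codimension in $H$.

**Corollary 3.1.** *In the setting of Theorem 2.7, suppose that $f$ vanishes outside an affine subspace $M$ of infinite algebraic codimension. If the region $\{f\ge\alpha\}$ is infinite-dimensional, then $d_\infty(f)\ge\alpha/2$.*

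*In particular, if $P$ charges no finite-dimensional affine subspace, then either $D(X,P)=0$ a.s., or no estimator is uniformly consistent under all rotations of $P$.*

*Proof.* Given $L$, pick $x\notin L$ with $f(x)\ge\alpha$. The class of $x$ for $\sim_L$ is a sphere of positive radius, whose affine span has finite codimension. It therefore contains a point outside $M$, and $\omega_L(f)\ge\alpha/2$. If $D(X,P)$ is not a.s. zero, some region $\{f\ge\alpha\}$ with $\alpha>0$ has positive probability, hence is infinite-dimensional. Theorem 2.7(2) then applies. □

So a distance-invariant, uniformly consistent depth cannot learn such a notion of regularity from the data. The regularity has to be put into the norm beforehand, as suggested in [1].

Consider now the halfspace depth $\mathrm{HD}(x,P)=\inf_{u\neq0}\mathbb P(\langle u,X-x\rangle\ge0)$, which satisfies **P-1** and **P-5**. Take compact convex sets $K_k$ with $P(K_k)\to1$. By separation, $\mathrm{HD}(\cdot,P)$ vanishes outside their linear span. This span is a countable union of compact sets, so it has infinite codimension by Baire's theorem. Corollary 3.1 thus applies to every $P$.

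Suppose that $P$ is Gaussian with infinitely many $\lambda_j>0$. Then $\mathrm{HD}\le1/2$, and
$$\mathrm{HD}\big(m+t\sqrt{\lambda_j}\,e_j,P\big)=1-\Phi(t)\qquad(t\ge0,\ j\ge1),$$
where $\Phi$ is the standard normal distribution function. All regions of level $\alpha<1/2$ are therefore infinite-dimensional, and $d_\infty=1/4$. Hence, for every $n$,
$$\inf_{T_n}\ \sup_{U\ \mathrm{orthogonal}}R_n(UP)=\frac14 .$$
The infimum is attained by the constant estimator $1/4$.

### 3.2. Spatial and lens depths

With $X,X',X''$ i.i.d. from $P$ and the convention $0/0=0$, these depths are
$$1-\Big\|\mathbb E\frac{x-X}{\|x-X\|}\Big\|\qquad\text{and}\qquad\mathbb P\big(\max(\|x-X\|,\|x-X'\|)<\|X-X'\|\big).$$
By the portmanteau theorem, the first satisfies **P-6** at atomless laws. The second satisfies it at laws *without ties*, that is, with $\mathbb P(\|X-X'\|=\|X-X''\|)=0$. Both classes are invariant, so Theorem 2.3(1) applies.

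Here **P-3** is not needed to control large curves. If $Q(\|y\|<R)\ge1-\varepsilon$ with $\varepsilon\le1/3$, both depths with respect to $Q$ are at most $4\varepsilon$ for $\|x\|\ge R/\varepsilon$. By tightness, both depths satisfy **P-6U** on these classes. They are thus uniformly consistent on $H$ and, by (2.1), uniform limits of their principal component versions at square-integrable laws.

The passage from pointwise to uniform convergence also holds on the other usual space of curves.

**Proposition 3.2.** *Theorem 2.3(1) holds on $(\mathcal C[0,1],\|\cdot\|_\infty)$, with **P-1** required for all similarities, onto or not. Under **P-3** and **P-4**, the convergence is uniform on the whole space whenever $P$ and the $Q_n$ have deepest points.*

Every separable metric space embeds isometrically in $\mathcal C[0,1]$ (Banach-Mazur). For laws without ties, the lens depth is therefore strongly uniformly consistent over any separable metric space. Uniform consistency was left aside in [6, Remark 4.1].

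### 3.3. Distribution-free rates

For $u,v\in H$, put
$$a(u,v)=\frac2\pi\arcsin\frac{\langle u,v\rangle}{\|u\|\|v\|},\qquad r(u,v)=\frac2\pi\arctan\frac{\|v\|}{\|u\|},$$
with $0/0=0$ and $\arctan\infty=\pi/2$. The *shape* $s(y_0,\dots,y_q)$ of $q+1$ curves is the vector of all $a(u,v)$ and $r(u,v)$, where $u$ and $v$ range over the differences $y_i-y_j$. For a $K$-Lipschitz function $k$ with values in $[0,1]$, let
$$D^{[k]}(x,P)=\mathbb E\,k\big(s(x,X_1,\dots,X_q)\big).$$
Up to a factor $2$, this family contains the squared version $1-\|\mathbb E[(x-X)/\|x-X\|]\|^2$ of the spatial depth. It also contains the lens depth with its indicator replaced by a Lipschitz function of the shape.

**Theorem 3.3.** *There is a constant $C_q$, depending only on $q$, such that for every law $P$ and every $n$,*
$$\mathbb E\sup_{x\in H}\big|D^{[k]}(x,P_n)-D^{[k]}(x,P)\big|\le C_q(1+K)/\sqrt n .$$
*Consequently, $d_J(D^{[k]}(\cdot,P))\le C_q(1+K)/\sqrt J$ for every atomless $P$, without any moment assumption.*

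The second assertion follows from the first and Theorem 2.7(1), since $D^{[k]}(\cdot,P)$ is continuous when $P$ is atomless. Proposition 3.2 and the first assertion are proved in Appendix B.

## 4. Conclusion and perspectives

We have shown that, under distance invariance, the description of a curve by finitely many scores and a residual norm is forced both by the axioms and by uniform consistency. The two shortcomings of the PCD recalled in the introduction come from these requirements, and not from the use of FPCA.

Our results have three limits. They do not cover integrated or band depths, which are not invariant under the isometries of $\mathbb L^2[0,1]$. Theorem 2.3 gives no rate without further assumptions. Finally, the sufficiency in Theorem 2.8 concerns a law known up to an isometry. A natural next step is an upper bound on the minimax risk over larger models, in terms of the numbers $d_J$ and of the difficulty of the associated multivariate problems.

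## Appendix A. Proof of main theorems 2.3, 2.5, 2.7 and 2.8

Fix a linear isometry $S:H\to H$ whose range has infinite codimension, and a unit vector $e\perp SH$. We denote by $A_Q$ the closed affine hull of the support of a law $Q$.

Bounded sequences of $H$ need not have convergent subsequences. The first lemma shows that they do after applying isometries which converge pointwise.

**Lemma A.1.** *Every bounded sequence of $H$ has a subsequence $(x_n)$ for which there are $x\in H$, $r\ge0$ and linear isometries $V_n$ with*
$$\|x_n-x\|\to r,\qquad V_n\to S\ \text{pointwise},\qquad V_nx_n\to Sx+re .$$

*Proof.* Extract a subsequence such that $x_n\to x$ weakly and $\|x_n-x\|\to r$. If $r=0$, take $V_n=S$. Otherwise, $u_n=(x_n-x)/\|x_n-x\|$ tends weakly to $0$. Set
$$V_ny=Sy+\langle y,u_n\rangle(e-Su_n).$$
This map agrees with $S$ on $u_n^\perp$ and sends $u_n$ to $e$, so it is an isometry. As $\langle y,u_n\rangle\to0$, we have $V_ny\to Sy$ for each $y$. Finally, $V_nx_n=V_nx+\|x_n-x\|e\to Sx+re$. □

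Assume **P-1** and **P-6**. Along this subsequence, (1.1) and (1.2) give, whenever $Q_n\to P\in\mathscr C$,
$$D(x_n,Q_n)=D(V_nx_n,V_nQ_n)\longrightarrow D(Sx+re,SP). \tag{A.1}$$

**Lemma A.2.** *Let $D$ be a functional depth. If $Q\in\mathscr C$, or if $Q\in\mathscr D$ has finite-dimensional support, then $Q$ has a deepest point in $A_Q$.*

*Proof.* Suppose first that some law $Q$ has a deepest point $z$. The reflection in $A_Q$ preserves $Q$, so the image $z'$ of $z$ is also deepest. By **P-3**, so is the midpoint $(z+z')/2\in A_Q$. It remains to find one deepest point.

Let $Q$ be carried by a finite-dimensional linear subspace $L$, and let $u\perp L$ be a unit vector. By **P-1**, $D(\cdot,Q)$ takes all its values on $L\oplus\mathbb Ru$. It attains its supremum there by **P-4** and **P-5**.

Let now $Q\in\mathscr C$ and $\alpha=\sup D(\cdot,SQ)$. By **P-3**, $\alpha>0$, so maximizing sequences are bounded by **P-4**. Applying (A.1) with the constant sequence of laws $SQ$ shows that $D(\cdot,S^2Q)$ takes the value $\alpha$. The ranges of $S$ and $S^2$ both have infinite codimension, so $S^2=US$ for some orthogonal $U$. Hence $\alpha$ is also the supremum of $D(\cdot,S^2Q)$. By the first paragraph, it is attained at a point $S^2\theta$ with $\theta\in A_Q$. Since $D(y,Q)=D(S^2y,S^2Q)$ for all $y$, the point $\theta$ is deepest for $Q$. □

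*Proof of Theorem 2.3.* (1) Otherwise, there are $\varepsilon>0$ and a bounded sequence $(x_n)$ such that $|D(x_n,Q_n)-D(x_n,P)|\ge\varepsilon$ along a subsequence. Apply (A.1) both to $(Q_n)$ and to the constant sequence $P$. Along a further subsequence, the two terms have the same limit, which is a contradiction.

(2) The existence of deepest points is Lemma A.2. Let $\theta$ and $\theta_n$ be deepest for $P$ and $Q_n$. Fix $0<\varepsilon<D(\theta,P)/2$, and take $R>\|\theta\|$ such that $D(x,P)\le\varepsilon$ for $\|x\|\ge R$. By (1), for $n$ large,
$$D(\theta,Q_n)>2\varepsilon\qquad\text{and}\qquad D(y,Q_n)\le2\varepsilon\quad\text{for }\|y\|=R .$$
By **P-3**, $D(\cdot,Q_n)>2\varepsilon$ on the segment $[\theta_n,\theta]$. This segment cannot meet the sphere of radius $R$, so $\|\theta_n\|<R$. If $\|x\|\ge R$, the segment $[\theta_n,x]$ does meet that sphere, and **P-3** gives $D(x,Q_n)\le2\varepsilon$. Thus the error is at most $2\varepsilon$ outside the ball of radius $R$, and (1) controls it inside.

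(3) Let $Q_J$ be the projection of $P$ on the span $E_J$ of the first $J$ vectors of an orthonormal basis. By (1.1), $Q_J\to P$, so $D(\cdot,Q_J)\to D(\cdot,P)$ uniformly by (2). By **P-1**, $\omega_{E_J}(D(\cdot,Q_J))=0$, hence $d_\infty(D(\cdot,P))=0$. If $P$ is square-integrable, apply (2) to $P^J\to P$ and use (2.1). □

*Proof of Theorem 2.5.* Take $P\in\mathscr C$. After translating it and applying $S$, we may assume that $\alpha:=D(0,P)>0$ and that $P$ is carried by $e^\perp$. By (1.2), there is $\delta>0$ such that $D(te,P)>3\alpha/4$ for $0\le t\le\delta$. By Theorem 2.3(1), there is a finitely supported $Q\in\mathscr D$, carried by $e^\perp$, such that the function $h(t)=D(te,Q)$ satisfies $h(\delta)>0$. By **P-4**, $h(t)\to0$ as $t\to\infty$. Let $J\ge1$ be the dimension of a linear subspace of $e^\perp$ carrying $Q$.

Suppose that $\|Tw_1\|\ne\|Tw_2\|$ for two unit vectors $w_1,w_2\in H_0$. We use the classical construction of spherical sections of an ellipsoid. Choose unit vectors $v_1,\dots,v_{2J}\in H_0$, orthogonal to each other and to $w_1,w_2$, both for $\langle\cdot,\cdot\rangle$ and for $\langle T\cdot,T\cdot\rangle$. This is possible because each step imposes finitely many linear conditions. Order them so that $\|Tv_i\|$ is non-decreasing, and put $c=\|Tv_J\|>0$.

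For $i\le J$, we have $\|Tv_i\|\le c\le\|Tv_{J+i}\|$. Hence $\mathrm{Span}(v_i,v_{J+i})$ contains a unit vector $u_i$ with $\|Tu_i\|=c$. One of $w_1,w_2$, call it $w$, satisfies $\|Tw\|=\kappa c$ with $0<\kappa\ne1$. The family $(u_1,\dots,u_J,w)$ is orthonormal, and its image under $T$ is orthogonal.

After an orthogonal map, $Q$ is carried by $\mathrm{Span}(u_1,\dots,u_J)$ and $h(t)=D(tw,Q)$. There is a linear similarity $g$ of ratio $c$ with $gu_i=Tu_i$ and $g(\kappa w)=Tw$. Then $TQ=gQ\in\mathscr D$, and
$$h(t)=D(tTw,TQ)=D\big(g(\kappa tw),gQ\big)=h(\kappa t).$$
So $h(\kappa^j\delta)=h(\delta)>0$ for all $j\in\mathbb Z$. This contradicts $h(t)\to0$. □

*Proof of Corollary 2.6.* Point (1) is Theorem 2.3(2) with $Q_n=P_n$.

For (2), the empirical K-L subspace minimizes the mean squared residual among affine subspaces of dimension at most $J_n$. Hence, for each fixed $J$, with $X_i^J$ the population projection,
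$$\limsup_nW_2\big((P_n)^{J_n},P_n\big)^2\le\lim_n\frac1n\sum_{i\le n}\|X_i-X_i^J\|^2=\sum_{j>J}\lambda_j\quad\text{a.s.}$$
Thus $(P_n)^{J_n}\to P$, and we conclude by (2.1) and Theorem 2.3(2).

For (3), let $\theta$ be the deepest point of $P$. By (1) and **P-4**, $(\theta_n)$ is bounded and $D(\theta_n,P_n)\to D(\theta,P)$. By Lemma A.2, $S\theta$ is the deepest point of $SP$. Applying (A.1) to any subsequence of $(\theta_n)$ gives $D(Sx+re,SP)=D(S\theta,SP)$. By uniqueness, $x=\theta$ and $r=0$, which proves norm convergence. □

We turn to the lower bound. Fix an orthonormal basis $(b_j)$ of $H$. For $M<N$, let $G_{M,N}$ be the compact group of orthogonal maps which fix every $b_j$ with $j\notin(M,N]$. For $z=(z_1,\dots,z_n)\in H^n$, set
$$w_{M,N}(z)=\tfrac12\sup\big\{|f(x)-f(Vx)|:\ x\in H,\ V\in G_{M,N},\ Vz_i=z_i\text{ for all }i\big\}.$$
This quantity is non-decreasing in $N$. Suprema of Borel functions over Polish spaces are universally measurable, which justifies the expectations and the uses of Fubini's theorem below.

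**Lemma A.3.** *If $f$ is upper semi-continuous, then $\lim_{N\to\infty}w_{M,N}(z)\ge d_{M+n}(f)$ for all $M\ge0$ and $z\in H^n$.*

*Proof.* Let $L=\mathrm{Span}(b_1,\dots,b_M,z_1,\dots,z_n)$, and take $x\sim_Lx'$ with $f(x)>f(x')$. The vector $v=x-x'$ is orthogonal to $L$, and the reflection in $v^\perp$ sends $x$ to $x'$.

A dense linear subspace meets every closed subspace of finite codimension in a dense subset of the latter. So there are finite linear combinations $v_k$ of the $b_j$ with $v_k\perp L$ and $v_k\to v$. The reflection $V_k$ in $v_k^\perp$ fixes the $z_i$ and belongs to $G_{M,N}$ for $N$ large. Since $V_kx\to x'$, upper semi-continuity gives
$$\liminf_k\big(f(x)-f(V_kx)\big)\ge f(x)-f(x').$$
Hence $\lim_Nw_{M,N}(z)\ge\omega_L(f)\ge d_{M+n}(f)$. □

*Proof of Theorem 2.7.* For $U$ orthogonal, put
$$\ell_n(U,z)=\sup_x|T_n(Uz_1,\dots,Uz_n;Ux)-f(x)| .$$
By **P-1**, $R_n(UP)=\mathbb E\,\ell_n(U,Z)$ with $Z\sim P^{\otimes n}$.

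Let $V$ be an orthogonal map fixing all the $z_i$. For each $x$, the number $T_n(Uz_1,\dots,Uz_n;UVx)$ is within $\ell_n(U,z)$ of $f(Vx)$, and within $\ell_n(UV,z)$ of $f(x)$. Therefore
$$\ell_n(U,z)+\ell_n(UV,z)\ge\sup_x|f(x)-f(Vx)| .$$
Let now $U$ be random, independent of $Z$, with a law invariant under right multiplication by $G_{M,N}$. For fixed $z$ and $V\in G_{M,N}$, the two terms on the left have the same expectation. Taking the supremum over the admissible $V$, and then integrating over $z$, we get
$$\mathbb E\,R_n(UP)\ge\mathbb E\,w_{M,N}(Z). \tag{A.2}$$

(1) Take $U$ Haar distributed on $G_{0,N}$ and let $N\to\infty$. The claim follows from (A.2), monotone convergence and Lemma A.3.

(2) By Lemma A.3, we can choose inductively $0=N_0<N_1<\cdots$ such that
$$\mathbb E\,w_{N_{n-1},N_n}(Z_1,\dots,Z_n)\ge d_\infty(f)-1/n .$$
Let $U$ act on the successive blocks of coordinates $(N_{n-1},N_n]$ by independent Haar distributed orthogonal matrices. Its law is right-invariant under each $G_{N_{n-1},N_n}$. So (A.2) gives $\mathbb E\,R_n(UP)\ge d_\infty(f)-1/n$ for every $n$. As $R_n\le1$, the reverse Fatou lemma yields $\mathbb E\limsup_nR_n(UP)\ge d_\infty(f)$. Some realization of $U$ thus has the required property. □

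*Proof of Theorem 2.8.* Theorem 2.7(2) gives (a) ⇒ (b), and (d) ⇒ (b) is trivial.

For (c) ⇒ (a), let $(Q^k)$ be a weakly dense sequence in $\mathscr O$. Let $k_n\le n$ be the first index minimizing the Prokhorov distance from $Q^k$ to $P_n$ over $k\le n$. Under $Q\in\mathscr O$, we have $Q^{k_n}\to Q$ a.s. By (c) and dominated convergence, the risk of $D(\cdot,Q^{k_n})$ tends to $0$.

From now on, assume (b). Choose $P_0\in\mathscr O$ such that $A:=A_{P_0}$ is a linear subspace of infinite codimension, and put $f=D(\cdot,P_0)$. For $Q\in\mathscr O$, some isometry from $A_Q$ onto $A$ sends $Q$ to $P_0$. Any such map extends to an isometry $W$ of $H$, because $A^\perp$ is infinite-dimensional. Then $D(\cdot,Q)=f\circ W$.

**Step 1.** We claim that, for bounded sequences $(y_n)$ and $(y_n')$,
$$\|y_n-a\|-\|y_n'-a\|\to0\ \text{ for all }a\in A\quad\Longrightarrow\quad f(y_n)-f(y_n')\to0. \tag{A.3}$$
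Given $\varepsilon>0$, take $L$ with $\omega_L(f)\le\varepsilon$. Enlarging it, we may assume that $L=L'\oplus L''$, with linear subspaces $L'\subset A$ and $L''\subset A^\perp$. The function $f$ is invariant under the orthogonal maps which fix $A$ pointwise. One such map makes any two given points orthogonal to $L''$. Therefore $\omega_{L'}(f)\le\varepsilon$.

The hypothesis of (A.3) gives $\|y_n\|-\|y'_n\|\to0$ and $\Pi_{L'}(y_n-y_n')\to0$. By adjusting the projection of $y_n'$ and the length of its residual, we find $y_n''\sim_{L'}y_n$ with $\|y_n''-y_n'\|\to0$. Uniform continuity gives $\limsup|f(y_n)-f(y_n')|\le2\varepsilon$, which proves (A.3).

**Step 2: (d).** Let $x_J\sim_{L_J}x'_J$. Passing to subsequences, we may assume that both sequences are bounded, or that both tend to infinity. In the second case, both depths tend to $0$. In the first case, $\|x_J-a\|-\|x_J'-a\|\to0$ for every $a$ in the closure of $\bigcup_JL_J$, which contains $A_Q$. We conclude by applying (A.3) to $Wx_J$ and $Wx'_J$.

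**Step 3: (c).** Let $Q_n\to Q$ weakly in $\mathscr O$, and let $W_n$ be isometries of $H$ with $W_nQ_n=P_0$.

For $a$ in the support of $Q$, the sequence $(W_na)$ is relatively compact. Indeed, given $\varepsilon>0$, there is $\delta>0$ such that $P_0(B(W_na,\varepsilon))=Q_n(B(a,\varepsilon))>\delta$ for $n$ large. Then $W_na$ is within $\varepsilon$ of any compact set of $P_0$-measure larger than $1-\delta$.

The $W_n$ are affine isometries. By a diagonal argument, every subsequence thus has a further subsequence converging pointwise on $A_Q$ to an isometry $W$. As in (1.1), $WQ=P_0$. Hence $W(A_Q)=A$, and we extend $W$ to $H$.

If $(x_n)$ is bounded and $a\in A_Q$, then
$$\big|\,\|W_nx_n-Wa\|-\|Wx_n-Wa\|\,\big|\le\|W_na-Wa\|\to0 .$$
By (A.3), $D(x_n,Q_n)-D(x_n,Q)=f(W_nx_n)-f(Wx_n)\to0$. If $\|x_n\|\to\infty$, both terms tend to $0$. This proves (c). □

## Appendix B. Proofs for Section 3

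*Proof of Proposition 3.2.* Only Lemma A.1 has to be replaced. Let $(x_n)$ be bounded in $F=\mathcal C[0,1]$, and let $(a_i)$ be dense in $F$. After extraction, $\|x_n-y\|_\infty$ converges to some $\tau(y)$ for all $y$, and
$$\big|\,\|x_n-a_i\|_\infty-\tau(a_i)\big|\le1/n\qquad(i\le n).$$
Add to $F$ a point $*$ at distance $\tau(y)$ from each $y$. This gives a pseudo-metric space $F_0$. For each $n\ge1$, attach a copy $F_n$ of $F$ to $F_0$ by edges of length $1/n$. These edges join the two copies of $a_i$ for $i\le n$, and join $x_n\in F_n$ to $*$.

A detour using two of these edges costs $2/n$ and saves at most $1/n$. So the shortest-path pseudo-distance restricts to the original one on every piece. The associated metric space is separable, hence embeds isometrically in $F$. Restricting the embedding to the pieces gives isometries $V_n,V:F\to F$ such that $V_n\to V$ pointwise and $(V_nx_n)$ converges. The proof of Theorem 2.3(1), and the argument with segments in (2), now apply unchanged. □

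*Proof of Theorem 3.3.* Let $(\gamma_i)$ be i.i.d. standard normal variables. Besides Gaussian symmetrization, we use two standard facts [17, Chapters 7 and 8].

- *Sudakov-Fernique inequality.* If two centered Gaussian vectors satisfy $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Y'_s-Y'_t)^2$ for all $s,t$, then $\mathbb E\max_tY_t\le\mathbb E\max_tY'_t$.
- *Dudley's bound.* If a family of subsets $I\subset\{1,\dots,N\}$ has VC dimension at most $v\ge1$, then $\mathbb E\max_I|\sum_{i\in I}\gamma_i|\le C\sqrt{vN}$.

We may assume that $n\ge q$. Let $\mathcal T$ be a countable dense subset of $H$ containing the atoms of $P$. The map $x\mapsto s(x,y_1,\dots,y_q)$ is continuous outside $\{y_1,\dots,y_q\}$, and a.s. no point other than an atom occurs twice in the sample. So the supremum over $H$ exceeds that over $\mathcal T$ by at most $q/n$. By monotone convergence, it suffices to bound the supremum over finite subsets of $\mathcal T$, uniformly in the subset.

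The V-statistic $D^{[k]}(x,P_n)$ is within $q^2/n$ of the corresponding U-statistic. The latter is an average, over permutations of the sample, of means over $N=\lfloor n/q\rfloor$ disjoint blocks [9]. Let $s_i(x)=(s_{il}(x))_l$ be the shape of $x$ and the $i$-th block. By Jensen's inequality and symmetrization, it remains to show that
$$\mathbb E\max_x\Big|\sum_{i\le N}\gamma_ik(s_i(x))\Big|\le C_q(1+K)\sqrt N .$$
Condition on the sample. Compare the process on the left with $K\sum_{i,l}\gamma_{il}s_{il}(x)$, where the $\gamma_{il}$ are i.i.d. standard normal. By the Sudakov-Fernique inequality, the left-hand side is at most
$$\sqrt N+2K\sum_l\mathbb E\max_x\sum_{i\le N}\gamma_is_{il}(x). \tag{B.1}$$

Let $\xi,\xi'$ be independent standard Gaussian vectors in the finite-dimensional space spanned by all the points involved. By Sheppard's formula, and since a ratio of independent standard normal variables is Cauchy,
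$$a(u,v)=\mathbb E\big[\operatorname{sgn}\langle\xi,u\rangle\operatorname{sgn}\langle\xi,v\rangle\big],\qquad r(u,v)=\mathbb P\big(|\langle\xi,u\rangle|<|\langle\xi',v\rangle|\big).$$
The first identity is the one used in [8] for the spatial depth.

For fixed $l$, we may thus write $s_{il}(x)=\mathbb E_{\xi,\xi'}\,\eta_i(x)$. Here $\eta_i(x)\in\{-1,0,1\}$ is determined by the signs of two affine functions of the planar point $(\langle\xi,x\rangle,\langle\xi',x\rangle)$. Fix $\xi$ and $\xi'$. Since $2p$ lines cut the plane into $O(p^2)$ faces, any $p$ of the $\eta_i(x)$ take $O(p^2)$ joint values as $x$ varies. The sets $\{i:\eta_i(x)=1\}$ and $\{i:\eta_i(x)=-1\}$ therefore form families whose VC dimension is bounded by a universal constant.

By Jensen's inequality and Dudley's bound, each term of the sum in (B.1) is at most $C\sqrt N$. There are at most $2(q+1)^4$ terms, which concludes the proof. □
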